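\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\yes}{f_{\mathrm{yes}}}
\newcommand{\no}{f_{\mathrm{no}}}

\title{Property Testing Sum of Squares is Exponentially Easier than Property Testing Non-negativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many queries are needed to test whether a bounded degree polynomial in $n$ variables is a sum of squares, and whether it is non-negative, when distance is measured in the Gaussian $L^2$ norm. We show that both numbers are bounded independently of $n$ and that they can be exponentially far apart. Being a sum of squares can be tested with $\mathrm{poly}(1/\epsilon)$ non-adaptive queries and one-sided error. For non-negativity, we answer a question of Potechin and Yang by proving a removal lemma: a polynomial which is far from every non-negative polynomial of the same degree is negative on a constant fraction of inputs. We then construct degree $6$ polynomials for which this fraction is doubly exponentially small. Using them, we show that testing non-negativity requires $\exp(\epsilon^{-\Omega(1)})$ queries, even for adaptive testers with two-sided error.
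\end{abstract}

\section{Introduction}
A property tester looks at a small part of its input and distinguishes inputs which have a property from inputs which are far from having it \cite{Goldreich}. Testers whose cost does not grow with the input usually rest on a removal lemma, which says that an input which is far from the property has many small violations.

Two basic properties of a real polynomial are being non-negative and being a sum of squares. The second implies the first and can be checked by semidefinite programming, which is the basis of the sum of squares hierarchy \cite{Lasserre,Parrilo}. The converse fails \cite{Hilbert}, and in fixed degree and many variables most non-negative polynomials are not sums of squares \cite{Blekherman}.

Potechin and Yang \cite{PY} proposed testing these properties with respect to the Gaussian $L^2$ distance. They proved that for $d \geq 2$, a one-sided tester for being a degree $2d$ sum of squares needs $n^{d/2-\delta}$ random samples, and they asked what can be done with adaptive sampling. They also showed that a polynomial which is $\epsilon$-far from every non-negative \emph{function} is negative with probability $\mathrm{poly}(\epsilon)$. They asked whether a degree $d$ polynomial which is only far from every non-negative \emph{polynomial of degree $d$} must still be negative with constant probability. The difficulty is that such a polynomial cannot be repaired by cutting off its negative part. We address both questions.

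Our tester restricts the polynomial to a random subspace. Ghazi, Kamath, and Raghavendra \cite{GKR} showed that such restrictions approximately preserve inner products of low degree polynomials. Being a sum of squares involves an unknown certificate, so preserving inner products is not enough for us. For quadratic forms both properties amount to positive semidefiniteness. Needell, Swartworth, and Woodruff \cite{NSW} tested this using Gaussian sketches, with distance normalized by Schatten norms, and Bakshi, Chepurko, and Jayaram \cite{BCJ} tested it for matrices with bounded entries. Subsampling of semidefinite relaxations of dense constraint satisfaction problems was studied in \cite{BHHS}.

This work also draws on structure theorems for Gaussian polynomials, due to Kane \cite{Kane} and De and Servedio \cite{DS}, and in limiting form to Herry, Malicet, and Poly \cite{HMP} and Jones \cite{Jones}. From this line of work we take the idea of approximating a polynomial by a weighted polynomial in boundedly many nearly Gaussian polynomials. This is a natural route to a qualitative removal lemma, but the bounds of \cite{DS} are of Ackermann type, so we prove the version which we need.

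\subsection{Results and Outline}
In each theorem, the input $f$ is promised to have at most the stated degree and to satisfy $\|f\| \leq 1$. All constants depend only on the degree. Our first result is that queries remove the dependence on $n$ for sums of squares, even without adaptivity.

\begin{theorem}\label{sosthm}
There is a non-adaptive one-sided tester for whether a degree $2d$ polynomial is a sum of squares or is $\epsilon$-far from every degree $2d$ sum of squares which makes $O(\epsilon^{-8d(d+1)})$ queries. With probability at least $\frac23$, the same queries determine the distance up to $\pm\epsilon$.
\end{theorem}

Let $\rho_d(\epsilon)$ be the infimum of $\Pr[f(x)<0]$, for standard Gaussian $x \in \R^n$, over all $n$ and all $f$ of degree at most $d$ and norm at most $1$ which are $\epsilon$-far from every non-negative polynomial of degree at most $d$. The question of Potechin and Yang is whether $\rho_d(\epsilon)>0$. We show that this is true, but that the constant has to be extremely small.

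\begin{theorem}\label{removalthm} \
\begin{enumerate}
\item For all $d$, $1/\rho_d(\epsilon) \leq \exp(\exp(\exp(O(\epsilon^{-2}))))$.
\item For all sufficiently small $\epsilon$, $1/\rho_6(\epsilon) \geq \exp(\exp(\Omega(\epsilon^{-1/9})))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{posthm} \
\begin{enumerate}
\item There is a non-adaptive one-sided tester for whether a degree $d$ polynomial is non-negative or is $\epsilon$-far from every non-negative degree $d$ polynomial which makes $\exp(\exp(O(\epsilon^{-2})))$ queries.
\item If $d=6$, $\epsilon$ is sufficiently small, and $n \geq n_0(\epsilon)$ then every tester for this problem makes $\exp(\Omega(\epsilon^{-1/9}))$ queries, even if it is adaptive and has two-sided error.
\end{enumerate}
\end{theorem}

Theorems \ref{sosthm} and \ref{posthm} separate the two properties exponentially, with no complexity assumption. For one-sided testers with random samples the order is reversed, as $O(1/\rho_d(\epsilon))$ samples suffice for non-negativity while sums of squares need $n^{\Omega(d)}$. Our upper and lower bounds for non-negativity differ by one exponential, and we do not know which is closer to the truth.

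Section \ref{prelims} fixes notation and Section \ref{testersection} describes the tester. In Section \ref{sossection} we prove Theorem \ref{sosthm} by showing that pseudo-expectation values of bounded norm survive a random restriction. Section \ref{removalsection} proves the first parts of Theorems \ref{removalthm} and \ref{posthm}, and Section \ref{lowersection} proves the second parts. These three sections can be read independently.

\section{Preliminaries}\label{prelims}
These conventions apply throughout.
\begin{enumerate}
\item The degree is a constant. The constants $C,c>0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it but never on $n$. We take $0<\epsilon<\frac12$.
\item A query returns the exact value of $f$ at a point of $\R^n$. A tester must be correct with probability at least $\frac23$, and it is one-sided if it always accepts YES instances.
\end{enumerate}

\begin{definition} \
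\begin{enumerate}
\item On $\R^n$ we take $\ip{f}{g} = E[f(x)g(x)]$ where $x \sim \mathcal{N}(0,Id)$. On $\{-1,1\}^k$ we use the uniform distribution. In both cases $\|f\|^2 = \ip{f}{f}$ and $\dist$ is the corresponding distance. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.
\item $H_j$ is the span of the Hermite polynomials of degree exactly $j$. We write $f^{=j}$, $f^{\leq j}$, and $f^{>j}$ for the parts of $f$ with the indicated Hermite degrees, or Fourier degrees on the cube.
\item $\Pos_d$ is the set of non-negative polynomials of degree at most $d$, and $\SOS_{2d}$ is the set of sums of squares of polynomials of degree at most $d$. Both are closed convex cones.
\end{enumerate}
\end{definition}

\begin{remark}
In \cite{PY} the distance is taken to sums of squares of norm at most $1$. This makes no difference when $\|f\| \leq 1$, since projecting onto a convex cone does not increase the norm.
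\end{remark}

We need three standard facts \cite{Janson,ODonnell}, and we often use the first two without comment.

\begin{proposition}\label{facts} \
\begin{enumerate}
\item (Hypercontractivity) For a scalar or vector valued polynomial of degree $O(1)$ in independent Gaussian or $\pm1$ variables, each fixed $L^p$ norm is $O(1)$ times the $L^2$ norm. In particular, $\|fg\| = O(\|f\|\|g\|)$.
\item If $f \in H_j$ then $E|\nabla^m f|^2 = j(j-1)\cdots(j-m+1)\|f\|^2$.
\item If $\Omega \subseteq \R^n$ has Gaussian measure $\rho$ and $x,x'$ are $r$-correlated standard Gaussian vectors then $\Pr[x,x' \in \Omega] \leq \rho^{2/(1+|r|)}$.
\end{enumerate}
\end{proposition}

\section{Algorithm for testing both properties}\label{testersection}
\begin{definition}
Let $G = (g_1,\dots,g_k)$ be independent samples from $\mathcal{N}(0,Id)$. For $\sigma \in \{-1,1\}^k$ we define $X(\sigma) = k^{-1/2}\sum_i \sigma_ig_i$ and $f_G(\sigma) = f(X(\sigma))$.
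\end{definition}

If $f$ has degree at most $m$ then so does $f_G$. Thus $f_G$ is determined by its values at the $O(k^m)$ points which have at most $m$ coordinates equal to $-1$. The tester samples $G$, queries these values, and proceeds as follows.
\begin{enumerate}
\item To test for $\SOS_{2d}$, it accepts if and only if $f_G$ is a sum of squares of functions of degree at most $d$ on the cube. This is a semidefinite program of size $k^{O(d)}$.
\item To test for $\Pos_d$, it accepts if and only if $f_G \geq 0$ on the cube.
\end{enumerate}
Clearly, YES instances are always accepted. To analyze $f_G$, we compare it with its part which is multilinear in the $g_i$.

\begin{definition}
For $W \subseteq [k]$, let $\sigma_W = \prod_{i \in W}\sigma_i$ and let $\partial_W$ be the product of the directional derivatives along $g_i$ for $i \in W$. For $J \subseteq [k]$ and a polynomial $a$ on $\R^n$, we define
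\[
S_Ja(\sigma) = \sum_{W \subseteq [k]\setminus J} k^{-|W|/2}\,\sigma_W\,E_x[\partial_W a(x)].
\]
\end{definition}

Note that $S_J$ does not involve $g_i$ or $\sigma_i$ for $i \in J$, and that it maps $H_w$ to functions which are homogeneous of degree $w$. The next lemma is a variant for the cube of the estimates in \cite{GKR}.

\begin{lemma}\label{restriction}
Let $a,b$ be fixed polynomials of degree $O(1)$ and let $|J| = O(1)$. For every $\sigma$,
\begin{enumerate}
\item $E_G[(S_Ja)^2] \leq \|a\|^2$ and $E_G[(a_G - S_Ja)^2] = O(\|a\|^2/k)$.
\item $E_G[(S_Ja\cdot S_Jb - S_J(ab))^2] = O(\|a\|^2\|b\|^2/k)$.
\end{enumerate}
Moreover, $E_G[(E_\sigma[a_G] - E[a])^2] = O(\|a\|^2/k)$.
\end{lemma}
\begin{proof}
Gaussian integration by parts gives
\[
E_G\Big[a_G(\sigma)\prod_{i \in W}(g_i)_{l_i}\Big] = k^{-|W|/2}\sigma_W E_x\Big[\Big(\prod_{i \in W}\frac{\partial}{\partial x_{l_i}}\Big)a\Big].
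\]
Hence $S_Ja(\sigma)$ is the orthogonal projection of $a_G(\sigma)$ onto the span of these monomials with $W \cap J = \emptyset$. Its second moment is $\sum_w \binom{k-|J|}{w}\frac{w!}{k^w}\|a^{=w}\|^2 = (1-O(1/k))\|a\|^2$, while the second moment of $a_G(\sigma)$ is $\|a\|^2$. This proves the first statement. The second follows from $(ab)_G = a_Gb_G$ and hypercontractivity, and the last follows from $E_\sigma[S_\emptyset a] = E[a]$.
\end{proof}

\section{Pseudo-expectation values survive random restrictions}\label{sossection}
As in \cite{PY}, we certify that a polynomial is far from being a sum of squares using pseudo-expectation values of small norm. We write them, without normalization, as $\tilde{E}[g] = \ip{p}{g}$ for a polynomial $p$. The main step is to show that $p_G$ then almost gives pseudo-expectation values on the cube.

\begin{theorem}\label{pseudothm}
Let $p$ have degree at most $2d$ and norm at most $1$, and assume that $E[pb^2] \geq 0$ for all $b$ of degree at most $d$. If $0<\delta\leq 1$ and $k \geq C\delta^{-4d-4}$ then with probability at least $0.9$, we have $E_\sigma[(p_G+\delta)h^2] \geq 0$ for all $h:\{-1,1\}^k \to \R$ of degree at most $d$.
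\end{theorem}

\begin{proof}[Proof of Theorem \ref{sosthm} from Theorem \ref{pseudothm}]
Let $s$ be the point of $\SOS_{2d}$ nearest to $f$ and let $\Delta = \|f-s\| \leq 1$. Let $\Delta_G$ be the distance from $f_G$ to the degree $2d$ sums of squares on the cube. Take $\delta = \epsilon/10$ and $k = \lceil C\delta^{-4d-4}\rceil$. It is enough to show that $|\Delta_G-\Delta| \leq \epsilon/2$ with probability at least $\frac23$. This is clear if $\Delta = 0$.

Otherwise, take $p = (s-f)/\Delta$. Since $\SOS_{2d}$ is a convex cone, $p$ satisfies the assumptions of Theorem \ref{pseudothm} and $\ip{p}{f} = -\Delta$. Apply Lemma \ref{restriction} to $p^2$, $pf$, and $f$. With probability at least $\frac23$, the conclusion of Theorem \ref{pseudothm} holds, $\|p_G\| \leq 1+\delta$, $\ip{p_G}{f_G} \leq -\Delta+\delta$, and $E_\sigma[f_G] \leq 2$. In this case $\Delta_G \leq \|s_G-f_G\| \leq \Delta+\delta$. On the other hand, every degree $2d$ sum of squares $t$ on the cube satisfies
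\[
(1+2\delta)\|t-f_G\| \geq \ip{p_G+\delta}{t-f_G} \geq \Delta-3\delta,
\]
so $\Delta_G \geq \Delta-5\delta$.
\end{proof}

Let $M$ be the moment matrix of $p_G$, that is, the symmetric operator $h \mapsto (p_Gh)^{\leq d}$ on functions of degree at most $d$ on the cube. To prove Theorem \ref{pseudothm}, we construct an approximate inverse of $M+\lambda$ for each $\lambda \geq \delta$. We invert in $\R^n$, where positivity is known, and restrict the result to the cube. The residual turns out to be an operator of a simpler form, so we can finish in $d+1$ rounds.

\subsection{Construction of the approximate inverse}
Let $D_J$ be the discrete derivative, so $D_J\sigma_U = \sigma_{U\setminus J}$ if $J \subseteq U$ and $D_J\sigma_U = 0$ otherwise.

\begin{definition} Let $0 \leq \ell \leq d$ and let $J$ range over the subsets of $[k]$ of size at most $d-\ell$.
\begin{enumerate}
\item Given functions $\phi_J$ of degree at most $3d$ on the cube, $T_\ell[\phi]$ is the operator on functions of degree at most $d$ given by $h \mapsto \big(\sum_J \phi_J\cdot(D_Jh)^{=\ell}\big)^{\leq d}$.
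\item A level $\ell$ family $a$ consists of polynomials $a_J$ in $x$ and $(g_i)_{i \in J}$ which have degree at most $3d$ in $x$ and degree at most $|J|$ in the $g_i$. We view $a_J$ as a random polynomial in $x$ and take $\|a\|^2 = \sum_J E_G\|a_J\|^2$.
\item For such a family, $Y_\ell[a] = T_\ell[(S_Ja_J)_J]$.
\item For a random operator $Z$, $\|Z\|_* = (E_G\|Z\|_{op}^2)^{1/2}$.
\end{enumerate}
\end{definition}

Since $\sum_J\|D_Jh\|^2 \leq 2^d\|h\|^2$, hypercontractivity and Cauchy-Schwarz give
\begin{equation}\label{Tbound}
\|T_\ell[\phi]\|_{op}^2 = O\Big(\sum_J\|\phi_J\|^2\Big).
\end{equation}
As $a_J$ is independent of the vectors used by $S_J$, Lemma \ref{restriction} applies to $a_J$ once we condition on $(g_i)_{i \in J}$. In particular, $\|Y_\ell[a]\|_* = O(\|a\|)$.

\begin{lemma}\label{multiply}
If $b$ is a level $\ell$ family and each $b_J$ has degree at most $d-\ell$ in $x$ then $\|MY_\ell[b] - Y_\ell[pb]\|_* = O(\|b\|/\sqrt{k})$.
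\end{lemma}
\begin{proof}
The truncation in $Y_\ell[b]$ has no effect, so $MY_\ell[b] = T_\ell[(p_G\cdot S_Jb_J)_J]$. Write
\[
p_G\cdot S_Jb_J - S_J(pb_J) = (p_G-S_Jp)\,S_Jb_J + \big(S_Jp\cdot S_Jb_J - S_J(pb_J)\big).
\]
Both terms have second moment $O(E_G\|b_J\|^2/k)$. For the first term this follows from part 1 of Lemma \ref{restriction} and hypercontractivity in $G$, and for the second term it is part 2. Now sum over $J$ and use (\ref{Tbound}).
\end{proof}

\begin{lemma}\label{lowerlevel}
If $r$ is a level $\ell$ family and $r_J^{\leq d-\ell} = 0$ for all $J$ then $Y_\ell[r] = \sum_{i=1}^{\ell}Y_{\ell-i}[r^{(i)}]$, where $r^{(i)}$ is a level $\ell-i$ family of norm $O(\|r\|)$.
\end{lemma}
\begin{proof}
By linearity, we may assume that every $r_J$ is in $H_w$ for the same $w>d-\ell$. If $|U| = \ell$, $|W| = w$, and $|U \cap W| = m$ then $\sigma_U\sigma_W$ has degree $\ell+w-2m$. The indicator that this is at most $d$ vanishes at $m=0$, so for $0 \leq m \leq \ell$ it equals $\sum_{i=1}^{\ell}\beta_i\binom{m}{i}$ for some constants $\beta_i$. Also, $D_I\sigma_U\cdot D_I\sigma_W$ is $\sigma_U\sigma_W$ if $I \subseteq U \cap W$ and is $0$ otherwise. Thus, whenever $\phi$ and $\psi$ are homogeneous of degrees $w$ and $\ell$,
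\[
(\phi\psi)^{\leq d} = \sum_{i=1}^{\ell}\beta_i\sum_{|I|=i}D_I\phi\cdot D_I\psi.
\]
We apply this with $\phi = S_Jr_J$ and $\psi = (D_Jh)^{=\ell}$. The terms where $I$ meets $J$ vanish. For the other terms, $D_I\phi = S_{I \cup J}(k^{-i/2}\partial_Ir_J)$ and $D_I\psi = (D_{I \cup J}h)^{=\ell-i}$. This gives the identity with
\[
r^{(i)}_{J'} = \beta_ik^{-i/2}\sum_{I \subseteq J':|I|=i}\partial_Ir_{J'\setminus I}.
\]
Each such sum has $O(1)$ terms. Each $J$ is paired with at most $k^i$ sets $I$, and $E_G\|\partial_Ir_J\|^2 = O(E_G\|r_J\|^2)$ because $r_J$ is independent of the vectors indexed by $I$. The norm bound follows.
\end{proof}

\begin{lemma}\label{inverse}
For every $\lambda \geq \delta$ and every level $\ell$ family $a$, there is a random operator $Z$ such that
\[
\|Z\|_* = O(\delta^{-\ell-1}\|a\|) \quad\text{and}\quad \|(M+\lambda)Z - Y_\ell[a]\|_* = O(\delta^{-\ell-1}\|a\|/\sqrt{k}).
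\]
\end{lemma}
\begin{proof}
We use induction on $\ell$. By our assumption on $p$, the operator $b \mapsto (pb)^{\leq d-\ell}$ is PSD on polynomials of degree at most $d-\ell$ on $\R^n$. Thus there is a unique $b_J$ of degree at most $d-\ell$ such that $((p+\lambda)b_J)^{\leq d-\ell} = a_J^{\leq d-\ell}$. It is a fixed linear function of $a_J$, so $b$ is a level $\ell$ family, and $\|b\| \leq \|a\|/\delta$.

The residual $r_J = (p+\lambda)b_J - a_J = (pb_J-a_J)^{>d-\ell}$ has $\|r\| = O(\|a\|/\delta)$. By Lemmas \ref{multiply} and \ref{lowerlevel},
\[
\Big\|(M+\lambda)Y_\ell[b] - Y_\ell[a] - \sum_{i=1}^{\ell}Y_{\ell-i}[r^{(i)}]\Big\|_* = O\Big(\frac{\|a\|}{\delta\sqrt{k}}\Big).
\]
We take $Z = Y_\ell[b] - \sum_{i=1}^{\ell}Z_i$, where $Z_i$ is given by the inductive hypothesis for $r^{(i)}$. When $\ell = 0$ the sums are empty.
\end{proof}

\subsection{Analysis of the moment matrix}
\begin{proof}[Proof of Theorem \ref{pseudothm}]
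If $a_\emptyset = 1$ and all other $a_J$ are $0$ then $\sum_{\ell=0}^dY_\ell[a] = Id$. Hence for each $\lambda \geq \delta$, Lemma \ref{inverse} gives a $Z$ with $\|Z\|_* \leq B$ and $\|(M+\lambda)Z - Id\|_* \leq B/\sqrt{k}$, where $B = O(\delta^{-d-1})$. If $M$ has an eigenvalue within $k^{-1/2}$ of $-\lambda$ then multiplying on the left by its eigenvector shows that
\[
1 \leq k^{-1/2}\|Z\|_{op} + \|(M+\lambda)Z-Id\|_{op}.
\]
By Markov's inequality, this has probability at most $8B^2/k$.

Since $\|M\|_{op} = O(\|p_G\|)$, there is a constant $C_1$ such that $\|M\|_{op} \leq C_1$ with probability at least $0.95$. We cover $[\delta,C_1]$ using $O(\sqrt{k})$ values of $\lambda$. The probability that $M$ has an eigenvalue below $-\delta$ is then at most $0.05 + O(B^2/\sqrt{k})$, which is at most $0.1$ when $k \geq C\delta^{-4d-4}$.
\end{proof}

\section{A removal lemma for non-negative polynomials}\label{removalsection}
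Let $f$ have degree at most $d$ and norm at most $1$, and assume that it is very rarely negative. We repair $f$ in three steps.
\begin{enumerate}
\item We approximate $f$ by $F(q_1,\dots,q_K)$, where the $q_i$ behave like independent Gaussians.
\item We show that $F$ is almost non-negative on a large ball.
\item We correct $F$ to a non-negative polynomial $F'$ such that $F'(q)$ still has degree at most $d$.
\end{enumerate}

\subsection{Regular polynomials}
Up to normalization, the following notion is the eigenregularity of De and Servedio \cite{DS}. Our notation is close to that of \cite{Jones}.

\begin{definition} \
\begin{enumerate}
\item The Wick product of $a \in H_i$ and $b \in H_j$ is $a \diamond b = (ab)^{=i+j}$.
\item We say that $q \in H_j$ is $\eta$-regular if $|\ip{q}{a \diamond b}| \leq \eta\|a\|\|b\|$ for all $0<i<j$, $a \in H_i$, and $b \in H_{j-i}$.
\item An $\eta$-regular system is an orthonormal list $q = (q_1,\dots,q_K)$ of $\eta$-regular polynomials $q_i \in H_{j_i}$, where $1 \leq j_i \leq d$. The weight of $\alpha \in \mathbb{N}^K$ is $\sum_ij_i\alpha_i$, and the weight of a polynomial on $\R^K$ is the largest weight of its monomials.
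\item We write $q^{\diamond\alpha}$ for the Wick product with $\alpha_i$ copies of each $q_i$, and $\He_\alpha$ for the monic Hermite polynomial on $\R^K$ with leading term $z^\alpha$.
\end{enumerate}
\end{definition}

We represent $a \in H_j$ by the symmetric tensor $\nabla^ja/j!$, which has norm $\|a\|/\sqrt{j!}$, and draw it as a vertex with $j$ legs. A diagram is a perfect matching of the legs, and its value is the corresponding contraction of the tensors. Wick's formula \cite[Chapter 3]{Janson} says that the expectation of a product of Wick products is the sum of the values of all diagrams with no edge inside any one Wick product.

\begin{lemma}\label{diagram}
Consider a diagram with no loops on $O(1)$ vertices of degree $O(1)$ and norm at most $1$. If an $\eta$-regular vertex $q$ has two distinct neighbors then the diagram has value $O(\eta)$.
\end{lemma}
\begin{proof}
Let $v$ be one of the neighbors. Contract all vertices other than $q$ and $v$ into a single tensor, which has norm at most $1$ by Cauchy-Schwarz. The value is $\operatorname{tr}(QVT)$, where $Q,V,T$ are flattenings of $q$, $v$, and this tensor. The rows and the columns of $Q$ each use at least one leg, so regularity gives $\|Q\|_{op} = O(\eta)$. Finally, $|\operatorname{tr}(QVT)| \leq \|Q\|_{op}|V||T|$.
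\end{proof}

\begin{corollary}\label{wick} Assume that all degrees, $m$, $|\alpha|$, and $|\beta|$ are $O(1)$.
\begin{enumerate}
\item If $u_1,\dots,u_m,v_1,\dots,v_m \in \bigcup_{j \geq 1}H_j$ have norm at most $1$ and the $v_i$ are $\eta$-regular then
\[
\ip{v_1\diamond\cdots\diamond v_m}{u_1\diamond\cdots\diamond u_m} = \sum_{\pi}\prod_{i}\ip{v_i}{u_{\pi(i)}} + O(\eta),
\]
where $\pi$ ranges over the permutations of $[m]$.
\item For an $\eta$-regular system, $\ip{q^{\diamond\alpha}}{q^{\diamond\beta}} = \alpha!\,1_{\alpha=\beta}+O(\eta)$ and $\|q^{\diamond\alpha}-\He_\alpha(q)\|^2 = O(\eta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first statement, we may discard all diagrams except those where each $v_i$ has a single neighbor. Every $u_i$ needs a neighbor as well, so the remaining diagrams pair up the vertices.

In the same way, the expectation of any product of $O(1)$ Wick monomials in $q$ is a sum over pairings of whole vertices, up to $O(\eta)$. This sum is exactly Wick's formula for a standard Gaussian vector $Z \in \R^K$. The second statement follows because $Z^{\diamond\alpha} = \He_\alpha(Z)$.
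\end{proof}

\subsection{Construction of the regular system}
We need the regularity to beat a prescribed power of the size of the system. As in the strong regularity lemma for graphs \cite{AFKS}, we look for two scales between which an energy barely changes.

\begin{lemma}\label{regularity}
For every constant $A$ there is a $C$ such that the following holds. If $f$ has degree at most $d$ and norm at most $1$ then for some $N$ with $1/\epsilon \leq N \leq \exp(\exp(C\epsilon^{-2}))$, there is an $N^{-A}$-regular system $q$ of size at most $N$ such that $f$ is within $\epsilon$ of the span of the $q^{\diamond\alpha}$ of weight at most $d$.
\end{lemma}
\begin{proof}
We may assume that $E[f] = 0$. We take $\theta = c\epsilon$ for a small constant $c$, then a large constant $A_1$, and then a much larger constant $A_2$.

\emph{Choosing the scale.} Let $B_m$ be the convex hull of $0$ and all products $u_1\diamond\cdots\diamond u_m$ of total degree at most $d$, where each $u_i \in \bigcup_{j \geq 1}H_j$ has norm at most $1$. These sets are compact and symmetric, $f \in dB_1$, $B_{m+1} \subseteq O(1)B_m$, and $B_{d+1} = \{0\}$.

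The energy $\sum_{m=1}^{d+1}\dist(f,tB_m)^2$ is non-increasing in $t$ and is at most $d+1$. Start from $t = d/\epsilon$ and repeatedly replace $t$ by $t^{A_2}$. Within $(d+1)/\theta^2$ steps we find a $t$ such that the energy drops by at most $\theta^2$ between $t$ and $T = t^{A_2}$. This $t$ is at most $\exp(\exp(O(\epsilon^{-2})))$.

Let $f_m$ be the point of $tB_m$ nearest to $f$. If $w \in (T-t)B_m$ is a unit vector then $f_m + \ip{f-f_m}{w}w \in TB_m$, so $|\ip{f-f_m}{w}| \leq \theta$. Taking $e_m = f_m-f_{m+1}$, we have $f = \sum_{m=1}^de_m$, $e_m \in O(t)B_m$, and
\begin{equation}\label{almostorth}
|\ip{e_m}{w}| \leq 2\theta \quad\text{for all unit vectors } w \in \sqrt{T}B_{m+1}.
\end{equation}
By averaging $O(t^2/\theta^2)$ random terms of the convex combination (Maurey's argument), $e_m$ is within $\theta$ of some
\[
U_m = \sum_l c_l\,u_{l1}\diamond\cdots\diamond u_{lm} \quad\text{with}\quad \sum_l|c_l| = O(t).
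\]
Let $\mathcal{U}$ be the list of all factors which appear in $U_1,\dots,U_d$ and take $N = t+|\mathcal{U}|$. Then $N = t^{O(1)}$, where the exponent does not depend on $A$, $A_1$, or $A_2$.

\emph{Making the factors regular.} Let $\tau = t^{-A_1}$. We maintain a list of products $w$, which is initially empty, and the operator $P = (Id+\sum_www^T)^{-1}$. This operator preserves each $H_j$ and satisfies $0 \preceq P \preceq Id$. If $Pu$ is not $\tau$-regular for some $u \in \mathcal{U}$, we add to the list a product $w = a \diamond b$ with $\|a\| = \|b\| = 1$ and $|\ip{Pu}{w}| > \tau$. This lowers $\sum_{u \in \mathcal{U}}\ip{u}{Pu}$ by at least $\ip{Pu}{w}^2/(1+\ip{w}{Pw}) = \Omega(\tau^2)$. Thus the process stops after $O(N/\tau^2)$ steps.

Let $V_m$ be obtained from $U_m$ by replacing each factor $u$ by $Pu$, and let $r = U_m-V_m$. Since $u-Pu = \sum_w\ip{w}{Pu}w$, replacing the factors one at a time shows that $r \in O(tN/\tau^2)B_{m+1}$. We claim that $\|r\| \leq 4\theta$. Let $\mathbf{u}$ be the symmetrization of $\sum_lc_l\,u_{l1}\otimes\cdots\otimes u_{lm}$. By Corollary \ref{wick},
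\[
\ip{V_m}{r} = m!\,\ip{P^{\otimes m}\mathbf{u}}{\mathbf{u}-P^{\otimes m}\mathbf{u}} + O(t^2\tau) \geq -\theta^2,
\]
because $0 \preceq P^{\otimes m} \preceq Id$ and $A_1$ is large. If $\|r\| \geq \theta$ then $r/\|r\| \in \sqrt{T}B_{m+1}$ because $A_2$ is large. In this case (\ref{almostorth}) gives
\[
\|r\|^2 = \ip{U_m}{r}-\ip{V_m}{r} \leq 3\theta\|r\|+\theta^2,
\]
which proves the claim. Thus $f$ is within $5d\theta$ of $\sum_mV_m$.

\emph{Making the factors orthonormal.} Diagonalize $\sum_{u \in \mathcal{U}}(Pu)(Pu)^T$ on each $H_j$, and let $q$ consist of the unit eigenvectors with eigenvalue $\lambda \geq (\theta/t)^2$. There are at most $N$ of them. Since $q_i = \lambda^{-1}\sum_u\ip{Pu}{q_i}Pu$, each of them is $(Nt^2\tau/\theta^2)$-regular, and hence $N^{-A}$-regular if $A_1$ is large. Each $Pu$ is within $\theta/t$ of the span of $q$, so projecting the factors onto this span changes $V_m$ by $O(\theta)$. The total error is $O(\theta) \leq \epsilon$.
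\end{proof}

\subsection{Analysis of the outer polynomial $F$}
Fix an $\eta$-regular system $q$ of size $K \leq N$, where $N \geq 2$, and define
\[
F(z) = \sum_\alpha\frac{\ip{f}{q^{\diamond\alpha}}}{\alpha!}\He_\alpha(z).
\]
Only $\alpha$ of weight at most $d$ contribute, so $F$ has weight at most $d$. We need information about $F$ at points which $q(x)$ approaches with exponentially small probability, far below the error in the central limit theorem. To get it, we move $x$ along the gradients of the $q_i$.

\begin{lemma}\label{shift}
There is a constant $C$ such that for all $R \geq 2$, if $\eta \leq (NR)^{-C}$ and $\Pr[f<0] \leq \exp(-(NR)^C)$ then $F(z) \geq -1/R$ whenever $|z| \leq R$.
\end{lemma}
\begin{proof}
Take $v(x) = \sum_i(z_i-q_i(x))\nabla q_i(x)/j_i$, so that $E|v|^2 \leq (NR)^{O(1)}$. By Taylor's formula,
\[
f(x+v(x)) = \sum_{|\alpha| \leq d}\frac{(z-q(x))^\alpha}{\alpha!}f_\alpha(x), \qquad f_\alpha = \nabla^mf\Big[\frac{\nabla q_{i_1}}{j_{i_1}},\dots,\frac{\nabla q_{i_m}}{j_{i_m}}\Big],
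\]
where $i_1,\dots,i_m$ lists each $i$ with multiplicity $\alpha_i$.

Let $w \in H_j$ with $j = O(1)$. Taking a derivative selects a leg, so $j_{i_1}\cdots j_{i_m}\ip{f_\alpha}{w}$ is a sum over loopless diagrams on $w,q_{i_1},\dots,q_{i_m}$, and a Hermite component of $f$, with one marked edge from each $q_{i_l}$ to $f$. By Lemma \ref{diagram}, we may discard the diagrams in which some $q_{i_l}$ has another neighbor. What remains are the diagrams for $\ip{f}{w \diamond q^{\diamond\alpha}}$, each with $j_{i_1}\cdots j_{i_m}$ markings. Thus
\[
\ip{f_\alpha}{w} = \ip{f}{w \diamond q^{\diamond\alpha}} + O(\eta\|w\|).
\]
In particular, $\|f_\alpha\| = O(1)$. Take $w = q^{\diamond\beta}$ with $\beta \leq \alpha$ and let $Z \in \R^K$ be a standard Gaussian vector. By Corollary \ref{wick},
\[
E[\He_\beta(q)f_\alpha] = \ip{f}{q^{\diamond(\alpha+\beta)}} + O(\sqrt{\eta}) = E[\He_\beta(Z)\,\partial^\alpha F(Z)] + O(\sqrt{\eta}).
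\]
Expanding $(z-q)^\alpha$ in terms of the $\He_\beta(q)$ and using Taylor's formula for $F$, we obtain
\begin{equation}\label{shiftmean}
\big|E[f(x+v(x))] - F(z)\big| \leq \sqrt{\eta}\,(NR)^{O(1)}.
\end{equation}

Next we add noise so that the shifted distribution can be compared with the Gaussian. Let $y$ be an independent standard Gaussian vector, let $0<s<1$, and take $x' = \sqrt{1-s^2}\,x+sy$ and $\tilde{x} = x'+v(x)$. The vector $\tilde{x}$ is obtained from $x'$ by replacing $y$ with $y+v(x)/s$. Hence its relative entropy with respect to $\mathcal{N}(0,Id)$ is at most $\kappa = E|v|^2/(2s^2)$, and the data processing inequality gives
\begin{equation}\label{entropy}
\Pr[f(\tilde{x})<0] \leq \frac{\kappa+\ln 2}{(NR)^C}.
\end{equation}
Since $v$ has bounded degree, $E|v(x)-v(x')|^2 = O(s^2E|v|^2)$. Expand $f$ around $x'$ and apply H\"older's inequality and Proposition \ref{facts}. This shows that $f(\tilde{x})$ has $L^2$ norm $(NR)^{O(1)}$ and that $f(\tilde{x})-f(x'+v(x'))$ has $L^2$ norm $s(NR)^{O(1)}$.

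Choose $s = (NR)^{-O(1)}$ so that the latter norm is at most $\frac{1}{3R}$. If $C$ is large then the error in (\ref{shiftmean}) is at most $\frac{1}{3R}$, while (\ref{entropy}) and Cauchy-Schwarz give $E[f(\tilde{x})] \geq -\frac{1}{3R}$. As $x'$ is a standard Gaussian vector, it follows that $F(z) \geq -1/R$.
\end{proof}

We now correct $F$. Some care is needed because certain monomials of weight at most $d$ cannot appear in any non-negative polynomial of weight at most $d$. An example is $z^3$ when $z$ has weight $2$ and $d=6$.

\begin{lemma}\label{repair}
There is a constant $c>0$ such that the following holds for all $R,\Xi \geq 1$. Suppose that $F$ has weight at most $d$, the absolute values of its coefficients sum to at most $\Xi$, and $F \geq -1/R$ on the ball of radius $R$. Then there is a non-negative $F'$ of weight at most $d$ such that every coefficient of $F-F'$ is $O(\Xi R^{-c})$.
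\end{lemma}
\begin{proof}
First consider $d$ variables $t_1,\dots,t_d$, where $t_j$ has weight $j$. Among polynomials in these variables which satisfy the assumptions with $\Xi = 1$, let $\varphi(R)$ be the largest coefficient distance to the non-negative polynomials of weight at most $d$. By compactness, $\varphi(R) \to 0$ as $R \to \infty$. By the Tarski-Seidenberg theorem $\varphi$ is semialgebraic, and a semialgebraic function which tends to $0$ decays at least like a power \cite{BCR}. Thus $\varphi(R) = O(R^{-c})$.

Let $\mathcal{E}$ be the set of $a \in (2\mathbb{N})^d$ of weight at most $d$, let $\Delta$ be its convex hull, and let $W(t) = \sum_{a \in \mathcal{E}}t^a$. The vertices of the Newton polytope of a non-negative polynomial are even \cite{Reznick}, so a non-negative polynomial of weight at most $d$ has all of its exponents in $\Delta$. By the AM-GM inequality, $|t^a| \leq W(t)$ for all $a \in \Delta$.

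In general, group the variables by weight as $z = (z^{(1)},\dots,z^{(d)})$ and write $F = \sum_aF_a$, where $F_a$ is homogeneous of degree $a_j$ in $z^{(j)}$. For any $\omega = (\omega_1,\dots,\omega_d)$ with all $|\omega_j| \leq 1$, the special case applies to $\Xi^{-1}F(t_1\omega_1,\dots,t_d\omega_d) = \Xi^{-1}\sum_aF_a(\omega)t^a$. Hence there is a $\xi = O(\Xi R^{-c})$, independent of $\omega$, such that
\[
|F_a(\omega)| \leq \xi \text{ for all } a \notin \Delta \quad\text{and}\quad \sum_{a \in \Delta}F_a(\omega)t^a + \xi W(t) \geq 0 \text{ for all } t.
\]
Therefore $F' = \sum_{a \in \Delta}F_a + \xi W(|z^{(1)}|,\dots,|z^{(d)}|)$ is a non-negative polynomial of weight at most $d$. For $a \notin \Delta$, each coefficient of $F_a$ is $O(\xi)$, as we see by restricting $F_a$ to the at most $d$ variables of that monomial.
\end{proof}

\subsection{Putting everything together}
\begin{proof}[Proof of Theorem \ref{removalthm}, part 1]
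Apply Lemma \ref{regularity} with error $\epsilon/4$, and take $\eta = N^{-A}$ and $R = N^{C_1}$. Here we first choose $C_1$ and then $A$ to be large constants.

By Corollary \ref{wick}, the $N^{O(1)}$ polynomials $q^{\diamond\alpha}/\sqrt{\alpha!}$ of weight at most $d$ are orthonormal up to $O(\eta)$, and $F(q)$ is within $\sqrt{\eta}N^{O(1)}$ of the projection of $f$ onto their span. Thus $\|f-F(q)\| \leq \epsilon/2$.

Suppose that $\Pr[f<0] \leq \exp(-(NR)^C)$. Lemmas \ref{shift} and \ref{repair}, with $\Xi = N^{O(1)}$, give a non-negative $F'$ of weight at most $d$ such that $\|F(q)-F'(q)\| \leq N^{O(1)}R^{-c} \leq \epsilon/4$. Since $F'(q) \in \Pos_d$, we have $\dist(f,\Pos_d)<\epsilon$. Thus every $f$ which is $\epsilon$-far from $\Pos_d$ is negative with probability at least $\exp(-N^{O(1)})$, as needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{posthm}, part 1]
Let $f$ be $\epsilon$-far from $\Pos_d$, let $\rho = \Pr[f<0] \geq \rho_d(\epsilon)$, and let $Y$ be the fraction of $\sigma$ such that $f_G(\sigma)<0$. Then $E[Y] = \rho$. The vectors $X(\sigma)$ and $X(\sigma')$ have correlation $r = \sigma\cdot\sigma'/k$, so Proposition \ref{facts} gives
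\[
E[Y^2] \leq E_{\sigma,\sigma'}\big[\rho^{2/(1+|r|)}\big] \leq \rho^2E_{\sigma,\sigma'}\big[e^{2|r|\ln(1/\rho)}\big].
\]
Since $r$ is an average of $k$ random signs, this is at most $\frac32\rho^2$ once $k \geq C\ln^2(1/\rho)$. In this case $\Pr[Y>0] \geq E[Y]^2/E[Y^2] \geq \frac23$. By Theorem \ref{removalthm}, we can take $k = \exp(\exp(O(\epsilon^{-2})))$.
\end{proof}

\section{A polynomial which is far from non-negative but almost never negative}\label{lowersection}
In this section, we build a degree $6$ polynomial out of quadratics $z_1,\dots,z_{2L+1}$ whose ranks grow geometrically. It contains a chain of cubic terms in the $z_a$, and it is non-negative because the rank of $z_a$ limits how large $z_a$ can be. We then raise the ranks of the last three quadratics. This only creates negative values far out in the tails, but the chain turns it into a distance of $1/\mathrm{poly}(L)$ from $\Pos_6$. All constants in this section are absolute.

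\subsection{Construction of the polynomials}
Let $L$ be large, let $B = C_1L^2$ for a large integer constant $C_1$, and take $R_a = 2^aB$ for $1 \leq a \leq 2L+1$.

\begin{definition} \
\begin{enumerate}
\item For each $a$, we take two blocks $x_a^+,x_a^-$ of $R_a^2$ variables each and define
\[
z_a = \frac{|x_a^+|^2-|x_a^-|^2}{2R_a}, \qquad y_a = \frac{|x_a^+|^2+|x_a^-|^2}{2R_a^2}.
\]
Note that $|z_a| \leq R_ay_a$ and that $z_a$ and $R_a(y_a-1)$ have norm $1$.
\item We define
\[
Q(z) = \sum_{i=1}^L\frac{z_{2i-1}z_{2i}z_{2i+1}}{R_{2i}}, \qquad P(y) = \sum_aR_a^2\,y_a(y_a-1)^2.
\]
\item A state $e$ is either $0$ or a pair $(i,s)$ where $1 \leq i<L$ and $s = \pm1$. We define $A_0(z) = |z|^2$ and
\[
A_{i,s}(z) = (z_{2i+3}-2sz_{2i-1})^2 + (z_{2i+2}+2sz_{2i})^2 + \sum_{a \notin \{2i-1,2i,2i+2,2i+3\}}z_a^2.
\]
\item We take one more variable $u_e$ for each state $e \neq 0$, and we define $u_0 = 1-\sum_{e \neq 0}u_e$.
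\end{enumerate}
\end{definition}

The point of this definition is that $Q$ vanishes to second order wherever some $A_e$ vanishes.

\begin{lemma}\label{dominate}
There is a constant $C_0$ such that for all states $e$ and all real vectors $y,z$ satisfying $|z_a| \leq R_ay_a$ for every $a$, we have $|Q(z)| \leq C_0(A_e(z)+P(y))$.
\end{lemma}
\begin{proof}
If $e = (i,s)$, we group terms $i$ and $i+1$ of $Q$ together. Every other term is a group by itself. Each index $a$ is in at most two groups, and the $R_a$ within a group differ by a factor of at most $16$.

If the largest $y_a$ in a group exceeds $2$ then the group is $O(R_a^2y_a^3) = O(R_a^2y_a(y_a-1)^2)$. Otherwise, $|z_a| \leq 2R_a$ throughout the group. A single term contains two variables $z_b,z_{b'}$ whose squares are summands of $A_e$, so it is $O(z_b^2+z_{b'}^2)$. The group with two terms equals
\[
\frac{z_{2i+1}}{R_{2i+2}}\Big(z_{2i+2}(z_{2i+3}-2sz_{2i-1}) + 2sz_{2i-1}(z_{2i+2}+2sz_{2i})\Big),
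\]
so it is bounded by a constant times the sum of three summands of $A_e$. Each summand of $A_e$ or $P$ is used $O(1)$ times.
\end{proof}

\begin{definition}
We take
\[
\Phi(u,y,z) = Q(z) + C_0P(y) + 2LC_0\sum_eu_e^2A_e(z).
\]
For $a \leq 2L-2$, let $z'_a = z_a$ and $R'_a = R_a$. For the last three indices, let $R'_a = BR_a$ and define $z'_a$ in the same way as $z_a$, using $R'_a$ and two new blocks of $(R'_a)^2$ variables. We take $\yes = \Phi(u,y,z)$ and $\no = \Phi(u,y,z')$.
\end{definition}

\begin{lemma}\label{rare}
Both $\yes$ and $\no$ have degree $6$ and norm $O(L^3)$. Moreover, $\yes \geq 0$ and $\Pr[\no<0] \leq \exp(-16^L)$.
\end{lemma}
\begin{proof}
The polynomials $Q$, $P$, $A_e$, and $u_0^2$ have norm $O(L)$ and the other $u_e^2$ have norm $O(1)$, which gives the norm bound. There are $2L-1$ states and $\sum_eu_e = 1$, so $2L\sum_eu_e^2A_e \geq \min_eA_e$. By Lemma \ref{dominate}, $\Phi \geq 0$ whenever $|z_a| \leq R_ay_a$ for all $a$, and in particular $\yes \geq 0$.

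For the same reason, $\no$ can only be negative if $y_a<\frac12$ or $|z'_a|>R_a/2$ for one of the last three indices. By the standard tail bounds for $\chi^2$ variables, this has probability $\exp(-\Omega(R_{2L-1}^2)) \leq \exp(-16^L)$.
\end{proof}

\subsection{Analysis of the distance}
\begin{theorem}\label{far}
$\dist(\no,\Pos_6) = \Omega(L^{-6})$.
\end{theorem}

Dividing $\no$ by $O(L^3)$ and taking $L = \lfloor c\epsilon^{-1/9}\rfloor$, Lemma \ref{rare} and Theorem \ref{far} give part 2 of Theorem \ref{removalthm}.

To prove Theorem \ref{far}, we construct a positive measure $\mu$ which gives $\no$ a negative integral and has small norm as a functional on degree $6$ polynomials. The pieces of $\mu$ have exponentially large third moments in $z'$, but these moments telescope.

\begin{definition}
Given a state $e$ and a vector $\zeta$ with $|\zeta_a| \leq R'_a$ for all $a$, we define the distribution $\nu_{e,\zeta}$ as follows. We fix $u_e = 1$ and $u_{e'} = 0$ for all other states $e'$. The blocks are independent centered Gaussians. The two blocks defining $z'_a$ have covariance $(1 \pm \zeta_a/R'_a)Id$, and the remaining blocks have covariance $Id$.
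\end{definition}

Under $\nu_{e,\zeta}$, the $z'_a$ are independent with mean $\zeta_a$ and variance at most $2$. Each $R_a(y_a-1)$ has mean $0$ and variance at most $2$, so $E[P(y)] = O(L)$. Since $Q$ is multilinear,
\begin{equation}\label{piece}
\int\no\,d\nu_{e,\zeta} \leq Q(\zeta) + 2LC_0A_e(\zeta) + O(L^2).
\end{equation}

\begin{definition}
Let $\alpha,\beta,s$ be independent random signs. We define $\pi$ to be the measure on pairs $(e,\zeta)$ which is the sum of the following $L$ pieces. Coordinates of $\zeta$ which are not mentioned are $0$.
\begin{enumerate}
\item For $1 \leq i<L$, piece $i$ has mass $R_{2i-1}^{-2}$, state $e = (i,s)$, and
\[
(\zeta_{2i-1},\dots,\zeta_{2i+3}) = R_{2i-1}\cdot(\alpha,\ \beta,\ -\alpha\beta/B,\ -2s\beta,\ 2s\alpha).
\]
\item Piece $L$ has mass $B^{-4}R_{2L-1}^{-2}$, state $e = 0$, and
\[
(\zeta_{2L-1},\zeta_{2L},\zeta_{2L+1}) = BR_{2L-1}\cdot(\alpha,\ \beta,\ -\alpha\beta).
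\]
\end{enumerate}
We take $\mu = \int\nu_{e,\zeta}\,d\pi$.
\end{definition}

We have $|\zeta_a| \leq R'_a$ in every piece. Piece $L$ is the only one which needs the larger ranks.

\begin{lemma}\label{telescope}
$\int\zeta_1\zeta_2\zeta_3\,d\pi = -2$, and every other monomial of degree $3$ in $\zeta$ has integral $0$.
\end{lemma}
\begin{proof}
Write $m_i = \zeta_{2i-1}\zeta_{2i}\zeta_{2i+1}$. In piece $i<L$, the only cubic monomials in which the signs cancel are $m_i$ and $m_{i+1}$. This piece contributes $-R_{2i-1}/B$ to $m_i$ and $4R_{2i-1}/B = R_{2i+1}/B$ to $m_{i+1}$. Piece $L$ contributes $-R_{2L-1}/B$ to $m_L$ and nothing else. Everything cancels except the contribution $-R_1/B = -2$ to $m_1$.
\end{proof}

\begin{lemma}\label{smallnorm}
For all $g$ of degree at most $6$, $|\int g\,d\mu| = O(L^4\|g\|)$.
\end{lemma}
\begin{proof}
Let $\Lambda_a = (\Delta_a^+-\Delta_a^-)/(2R'_a)$, where $\Delta_a^\pm$ are the Laplacians of the two blocks defining $z'_a$. Then $\Lambda_ag$ is the inner product of $\nabla^2g$ with a matrix of Frobenius norm at most $1$, so $\|\Lambda_ag\| = O(\|g\|)$. For a polynomial, changing the covariance of a block from $Id$ to $(1+t)Id$ has the same effect on the expectation as applying $e^{t\Delta/2}$. Hence
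\[
\int g\,d\nu_{e,\zeta} = E_x\big[e^{\sum_a\zeta_a\Lambda_a}g\big] = \sum_{|\kappa| \leq 3}g_\kappa(u)\zeta^\kappa,
\]
where $E_x$ averages over standard Gaussian blocks and $g_\kappa = E_x[\Lambda^\kappa g]/\kappa!$. The polynomial $g_\kappa$ has degree at most $6-2|\kappa|$ and norm $O(\|g\|)$.

If $|\kappa| = 3$ then $g_\kappa$ does not depend on $u$, so by Lemma \ref{telescope} these terms contribute $O(\|g\|)$ in total. If $|\kappa| \leq 2$ then $g_\kappa$ is a combination of $O(L^6)$ normalized Hermite polynomials, each of which is $O(1)$ at our points $u$. Thus $|g_\kappa(u)| = O(L^3\|g\|)$. Each of the $L$ pieces involves $O(1)$ such monomials $\zeta^\kappa$, and its mass times $|\zeta^\kappa|$ is $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{far}]
By Lemma \ref{telescope}, $\int Q(\zeta)\,d\pi = -2/R_2 = -\frac{1}{2B}$. In piece $i<L$ we have $A_e(\zeta) = \zeta_{2i+1}^2$, so this piece contributes $B^{-2}$ to $\int A_e(\zeta)\,d\pi$. Piece $L$ contributes $3B^{-2}$. The total mass of $\pi$ is $O(B^{-2})$. By (\ref{piece}), if $C_1$ is large enough then
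\[
\int\no\,d\mu \leq -\frac{1}{2B}+O\Big(\frac{L^2}{B^2}\Big) \leq -\frac{1}{4B}.
\]
For any $g \in \Pos_6$, Lemma \ref{smallnorm} now gives $\frac{1}{4B} \leq \int(g-\no)\,d\mu = O(L^4\|g-\no\|)$.
\end{proof}

\subsection{The query lower bound}
It remains to show that a tester with few queries cannot see the ranks of the last three quadratics. We use the following result of Jiang and Li \cite{JL} and of Bubeck, Ding, Eldan, and R\'acz \cite{BDER}.

\begin{theorem}\label{wishart}
Let $X$ be an $r \times k$ matrix with independent $\mathcal{N}(0,1)$ entries. Let $\Gamma$ be a symmetric $k \times k$ matrix with independent entries which are $\mathcal{N}(0,1)$ above the diagonal and $\mathcal{N}(0,2)$ on it. If $r/k^3 \to \infty$ then the total variation distance between $X^TX$ and $r\,Id+\sqrt{r}\,\Gamma$ tends to $0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{posthm}, part 2]
Take $L = \lfloor c\epsilon^{-1/9}\rfloor$ and $k = 2^L$. Divide $\yes$ and $\no$ by the same factor $O(L^3)$ so that they have norm at most $1$, and view them as polynomials in the first $m$ coordinates of $\R^n$. Unused variables do not change the distance to $\Pos_6$, since we can average over them. The input is $x \mapsto f(Ux)$, where $f \in \{\yes,\no\}$ and $U$ is a uniformly random orthogonal matrix. It is non-negative in the first case and $\epsilon$-far from $\Pos_6$ in the second.

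We first remove adaptivity by a standard rotation argument (see for example \cite{SWYZ}). Fix the random choices of a tester which makes $k$ queries. As it runs, choose orthonormal vectors $v_1,\dots,v_k$ by a fixed rule so that query $i$ is in the span of $v_1,\dots,v_i$. Given $Uv_1,\dots,Uv_{i-1}$, the vector $v_i$ is determined and $Uv_i$ is a uniformly random unit vector orthogonal to them. Thus $V = (Uv_1,\dots,Uv_k)$ is a uniformly random orthonormal frame. The run of the tester is a fixed function of the polynomial $t \mapsto f(\sqrt{n}Vt)$ on $\R^k$.

As $n \to \infty$, the first $m$ rows of $\sqrt{n}V$ converge in total variation to an $m \times k$ standard Gaussian matrix $G$ \cite{DEL}. It is therefore enough to show that the random polynomials $\yes(Gt)$ and $\no(Gt)$ have total variation distance $o(1)$ as $L \to \infty$.

After we substitute $Gt$ for the variables, the squared norm of a block of size $r$ becomes $t^TX^TXt$ with $X$ as in Theorem \ref{wishart}, and different blocks are independent. The twelve blocks which belong to the last three indices have size at least $16^L = k^4$, so we may apply Theorem \ref{wishart} to all of them at a cost of $o(1)$. For these indices we then have
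\[
y_a = |t|^2+\frac{t^T(\Gamma_1+\Gamma_2)t}{2R_a}, \qquad z_a = \frac{t^T(\Gamma_1-\Gamma_2)t}{2}, \qquad z'_a = \frac{t^T(\Gamma_3-\Gamma_4)t}{2},
\]
where $\Gamma_1,\dots,\Gamma_4$ are independent copies of $\Gamma$, chosen separately for each $a$. Since $\Gamma_1+\Gamma_2$ and $\Gamma_1-\Gamma_2$ are independent, $(u,y,z)$ and $(u,y,z')$ now have the same distribution. The same is then true of $\Phi(u,y,z)$ and $\Phi(u,y,z')$, so $2^L$ queries are not enough.
\end{proof}

\section{Future Work}
We have shown that both properties can be tested with a number of queries which is independent of $n$, and that in degree $6$ this number is polynomial in $1/\epsilon$ for sums of squares but not for non-negativity. Several questions remain.
\begin{enumerate}
\item Is $1/\rho_d(\epsilon)$ at most doubly exponential in $\mathrm{poly}(1/\epsilon)$ for every $d$?
\item Can non-negativity of quartics be tested with $\mathrm{poly}(1/\epsilon)$ queries? Our lower bound uses cubics in quadratics, and we have only proved it in degree $6$.
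\item Does Theorem \ref{pseudothm} hold with $k = O(\delta^{-2})$? Can adaptivity make the exponent in Theorem \ref{sosthm} independent of $d$?
\item What are the analogues of these results for polynomials on $\{-1,1\}^n$, when queries must also be points of the cube?
\end{enumerate}

\end{document}
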